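\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Filter}{\operatorname{Filter}}

\begin{document}

\title{Distributed Maximum Link Scheduling with SINR Constraints:\\ Doubly Logarithmic Time and Tight Bounds\\ for Bounded Link Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{maximum link scheduling} problem asks for a largest subset of $m$ given wireless links that can transmit together. We study it under SINR constraints in the plane, with uniform power, a path-loss exponent above two, and physical carrier sensing. The distributed constant factor approximations of Pei and Vullikanti take between $O(g\log m)$ and $O(g\log^3 m)$ slots, depending on the radios. Here the link diversity $g$ is the logarithm of the ratio of the extreme link lengths.

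We give an algorithm for half duplex radios with one power level that takes $O(\min\{\log m,\ \log g\,\log\log g\cdot\log\log m\})$ slots. Its output is always feasible, and it is within a constant factor of the optimum with probability $1-e^{-\Omega(|OPT|)}$. The ratio is thus constant in expectation on every instance, and with high probability when $|OPT|$ is at least a suitable multiple of $\log m$. A further $O(g+\log g\,\log(1/\delta))$ slots reduce the failure probability to $\delta$ on every instance, so $O(g+\log g\,\log m)$ slots suffice with high probability. Both ends of a link must know its length, and acknowledgements are used and paid for. For anonymous nodes that know $m$ up to a polynomial factor and decode packets only on their own links, we prove a lower bound of $\Omega(\log\log m+\log(1/\delta))$ slots, even with full duplex radios and adaptive power. In this model the complexity for bounded link diversity is therefore $\Theta(\log\log m+\log(1/\delta))$.
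\end{abstract}

\section{Introduction}

Deciding which links may share a time slot is a basic task in a wireless network. In the \emph{Maximum Link Scheduling} problem (\textsc{MaxLSP}) we are given a set $L$ of $m$ links and seek a largest subset whose transmissions all succeed. In the SINR model, a transmission succeeds when its signal exceeds the noise plus the total interference by a fixed factor. We consider the version \textsc{MaxLSP}$^{\mathrm U}$, in which all data is sent at the same power. It has centralized constant factor approximations \cite{GHWW,HW,Wan}.

A distributed algorithm has to coordinate over the very channel that it is scheduling. Pei and Vullikanti \cite{PV} showed that carrier sensing makes this possible. With high probability (w.h.p.), they obtain a constant approximation in $O(g\log^3m)$ slots using half duplex radios and one power level, where $g$ is the link diversity. Full duplex radios and adaptive power each save a factor of $\log m$. We know of no faster published algorithm. We show that the dependence on both $m$ and $g$ can be reduced exponentially if the ratio is measured in expectation or the optimum is not very small. We also determine the exact order of the running time when $g$ is bounded.

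\subsection{Contributions}

Our algorithms use half duplex radios and one power level. The model is specified in Section~\ref{sec:model}.

\begin{enumerate}
\item \emph{Doubly logarithmic dependence on $m$.} In
\[
O\big(\min\{\log m,\ \log g\,\log\log g\cdot\log\log m\}\big)
\]
slots we compute a feasible set that has size $\Omega(|OPT|)$ with probability $1-e^{-\Omega(|OPT|)}$ (Theorem~\ref{thm:main}). This is $O(\log\log m)$ slots for bounded diversity, and $O(\log m)$ slots for any diversity. The guarantee holds w.h.p.\ once $|OPT|$ is a large enough multiple of $\log m$.

\item \emph{Any failure probability.} With $O(g+\log g\,\log(1/\delta))$ more slots, the guarantee holds with probability $1-\delta$ on every instance. For the w.h.p.\ guarantee of \cite{PV} we need $O(g+\log g\,\log m)$ slots. For growing $g$ and $m$ this is smaller than all four bounds of \cite{PV}. For bounded $g$ it matches their best bound, using their weakest radios.

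\item \emph{Matching lower bounds.} If nodes are anonymous, know $m$ only up to a polynomial factor, and decode packets only on their own links, then $\Omega(\log\log m+\log(1/\delta))$ slots are necessary for any finite ratio and any $\delta\le1/2$ (Theorem~\ref{thm:lower}). This holds for links of equal length, full duplex radios and adaptive power. For bounded diversity, these two capabilities therefore change the optimal time by at most a constant factor.
\end{enumerate}

\subsection{Key Challenges and Comparisons between Models}

\emph{Challenges.} The algorithms of \cite{PV} treat the length classes one after another and spend at least $\log m$ slots on each. We treat all classes at once, and reduce their density polynomially in each stage. The difficulty is that a node senses only a sum of powers. It cannot tell one close transmitter from many distant ones, nor a short link from a long one, and giving way to a long link can ruin the solution. We let every sender maintain a private upper bound on the power that it can receive from other classes. The symmetry of the channel keeps these bounds small on average.

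\emph{Comparison of models.} The scheduling steps of \cite{PV} use sensing alone. In half duplex mode we also send a request and an acknowledgement over a link, both subject to the SINR constraints. With full duplex radios these packets are not needed. We take the link length as known to both ends, where \cite{PV} speak of an estimate. As in \cite{PV}, sensing thresholds can be chosen freely and the path-loss law holds at all distances. Our doubly logarithmic bound uses thresholds up to $m^{O(1)}$ times a link's own signal.

\subsection{Organization}

Sections~\ref{sec:related} and~\ref{sec:model} cover related work and the model. Section~\ref{sec:overview} outlines the algorithm and states the main theorem. Sections~\ref{sec:sparse} and~\ref{sec:learn} give its two main subroutines, and Section~\ref{sec:impl} completes it. Section~\ref{sec:lower} states the lower bounds. The longer proofs are in the appendices.

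\section{Related Work}\label{sec:related}

\textsc{MaxLSP}$^{\mathrm U}$ is NP-hard \cite{GOW}. Centralized constant factor approximations are known for uniform power \cite{GHWW,HW,Wan}, for length-monotone sublinear power \cite{HM}, and for power control \cite{Kes}.

The closest work is \cite{PV}, from which we take the model and the idea of testing interference at the sender. Dinitz \cite{Din} and \'Asgeirsson and Mitra \cite{AM} use no-regret learning. In \cite{AM} the average number of successful links is $\Omega(|OPT|)$ after $O((m/|OPT|)^2\log m)$ rounds, given free feedback. Their structural lemmas are the source of our Lemma~\ref{lem:spread}(1), and their counting argument underlies inequality~\eqref{eq:regret}. Distributed algorithms for scheduling all the links \cite{KV,HMs} and for connectivity \cite{HMc} sample links of small average interference and acknowledge over reversed links, as our rounding step does.

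Several other ingredients have precedents. Multiplicative adjustment of access probabilities was used for dominating sets with carrier sensing \cite{SRS} and for independent sets with beeps \cite{JSX}. Repeated polynomial reduction of the density gives $O(\log\log n)$ phases in growth-bounded graphs with message passing \cite{GV}. Bit-by-bit elimination is standard for ruling sets \cite{AGLP}. A deterministic sparsification of SINR networks, with a logarithmic-length schedule as its basic step, appears in \cite{JKRS}. Our additions are the sparsification of all classes together under cumulative interference, the concentration analysis of the access probabilities, and the selection procedure of Section~\ref{sec:impl}.

Our $\log\log m$ lower bound adapts to the SINR model the reasoning behind Willard's bound for a single channel with collision detection \cite{Wil}. For contention resolution under SINR constraints without sensing, Fineman et al.\ \cite{FGKN} prove a logarithmic w.h.p.\ lower bound. If nodes may decode any transmitter and have an exponential power range, a leader can be elected in two rounds \cite{HHM}. Our lower bounds do not cover such overhearing.

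\section{Preliminaries and Definitions}\label{sec:model}

\begin{table}[htbp]
\centering
\caption{Notation.}
\begin{tabular}{||c|l||c|l||}\hline
$m$, $M$ & number of links, its upper estimate & $k$ & $|OPT(L)|$\\ \hline
$g$ & $g(L)+4$ & $\ell_v$ & rounded length of link $v$\\ \hline
$J(X,v)$ & normalized sensed power & $A(p,v)$ & load on $v$\\ \hline
\end{tabular}
\end{table}

Nodes are distinct points in the plane. A link $l\in L$ has a sender $x(l)$, a receiver $r(l)$ and a length $d(l)\in[d_{min},d_{max}]$. The link diversity is $g(L)=\lceil\log(d_{max}/d_{min})\rceil$, where logarithms are binary. We put $g=g(L)+4$, so that $\log\log g\ge1$. A link has \emph{class} $i\in\{0,\dots,g-1\}$ if $2^id_{min}\le d(l)<2^{i+1}d_{min}$.

\noindent\textbf{Wireless Interference.}
Transmitters use power $P$. A set $L'\subseteq L$ is \emph{independent} if every $l\in L'$ satisfies
\[
\frac{P/d(l)^\alpha}{N+\sum_{l'\in L'\setminus\{l\}}P/d(x(l'),r(l))^\alpha}\ \ge\ \beta .
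\]
As in \cite{PV}, we assume $\alpha>2$, $\beta>1$, and $P/d(l)^\alpha\ge(1+\phi)\beta N$ for all links and some $\phi>0$. All constants below depend only on $\alpha,\beta,\phi$.

\noindent\textbf{The Maximum Link Scheduling Problem.}
$OPT(L)$ is a largest independent subset of $L$, and $k=|OPT(L)|\ge1$. The algorithms do not know $k$.

\noindent\textbf{Distributed Computing Model.}
\begin{enumerate}
\item Time is slotted and all nodes start together. Nodes are anonymous and have private random bits.
\item All nodes know $d_{min}$, $d_{max}$ and a number $M\ge16$ with $m\le M\le m^{O(1)}$. Both ends of a link know its length.
\item In each slot a node transmits or listens. A listener chooses a threshold and learns whether the total received power reaches it.
\item A packet may be sent over a link in either direction. It is delivered if the other end listens and the SINR constraint holds there against all transmitters of the slot. Nodes recognize the packets of their own links and decode no others.
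\end{enumerate}
A \emph{full duplex} node can also listen while it transmits. With \emph{adaptive power} a node can vary its power during the computation.

A node that is the sender of several links keeps only a shortest one. From now on we identify a link with its sender $v$. We write $\ell_v=2^{i+1}d_{min}$ for a link $v$ of class $i$, so $\ell_v$ is between one and two times its length.

\noindent\textbf{Sensed Power and Load.}
For a set $X$ of senders let
\[
J(X,v)=\sum_{u\in X\setminus\{v\}}\big(\ell_v/d(u,v)\big)^\alpha .
\]
When $X$ transmits, a listener $v$ receives power $N+PJ(X,v)/\ell_v^\alpha$. It can therefore compare $J(X,v)$ with any number in one slot.

For a point $y$ let $a(y,v)=\min\{1,(\ell_v/d(y,v))^\alpha\}$, with $a(v,v)=1$. For nonnegative weights $p$ on the senders, put $|p|=\sum_vp_v$ and define the \emph{load} $A(p,v)=\sum_up_u\,a(u,v)$. Sets are identified with their indicator vectors. If $v\notin X$, then $A(X,v)=J(X,v)$ whenever either side is below $1$.

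\section{Distributed Algorithm: Overview}\label{sec:overview}

\subsection{The Centralized Algorithm}

The greedy algorithms of \cite{GHWW,HW,Wan} scan the links by increasing length, and accept a link if the earlier choices disturb it little. Their analysis rests on one property of uniform power: a single transmitter can disturb only a bounded amount of a suitable part of the optimum. We use this property throughout, but scan by length only at the end of the variant with small failure probability.

\subsection{Additional Definitions}

Weights $w$ are \emph{$\kappa$-spread} if $\sum_vw_v\,a(y,v)\le\kappa$ for every point $y$. In that case, for all weights $p$,
\begin{equation}\label{eq:spread}
\sum_vw_v\,A(p,v)\le\kappa|p| .
\end{equation}
A \emph{restriction} of $p$ is obtained by setting some of its entries to zero.

\begin{lemma}[Spread Weights]\label{lem:spread}
\leavevmode
\begin{enumerate}
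\item Let $\nu>1$, and let $A(p,v)\le\lambda$ whenever $p_v>0$. Then $p$ has a $2^\alpha\nu\lambda$-spread restriction $\tilde p$ with $|\tilde p|\ge(1-1/\nu)|p|$. This remains true if the $\ell_v$ are replaced by arbitrary positive numbers.
\item If $\ell_u\le\ell_v$ and $d(u,v)\le\rho\ell_v$, then $a(y,u)\le(1+\rho)^\alpha a(y,v)$ for every $y$.
\item For a constant $\kappa_0$, there is a $\kappa_0$-spread set $F_0$ of senders with $|F_0|\ge k/2$.
\end{enumerate}
\end{lemma}

We use the following standard packing bound, with $C_\alpha=36(\alpha-1)/(\alpha-2)$.

\begin{proposition}[{\cite[Proposition A.1]{PV}}]\label{prop:ring}
Let the points of $X$ be at distance at least $\rho_1$ from each other and at least $\rho_2>\rho_1/2$ from $y$. Then $\sum_{u\in X}d(u,y)^{-\alpha}\le C_\alpha\rho_1^{-2}\rho_2^{2-\alpha}$.
\end{proposition}

Fix the constants
\[
\theta=\frac{2^{-\alpha}\phi}{\beta(1+\phi)},\qquad
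\psi_1=\frac{4^{-\alpha}\theta}{7},\qquad
\gamma\in\mathbb N\ \text{ with }\ C_\alpha\gamma^{-\alpha}<\psi_1,\qquad
\psi_0=\frac{(2\gamma)^{-\alpha}}{8}.
\]
By Proposition~\ref{prop:ring}, if the senders of a set $X$ have a common rounded length $\ell$ and are at least $\gamma\ell$ apart, then
\begin{equation}\label{eq:sep}
J(X,v)<\psi_1\qquad\text{for all }v\in X .
\end{equation}

\begin{lemma}[Sender Condition]\label{lem:sender}
\leavevmode
\begin{enumerate}
\item A transmission over link $v$, in either direction, succeeds if the interference is at most $2^\alpha\theta P/\ell_v^\alpha$.
\item If $J(X,v)\le\theta$, then the interference from $X\setminus\{v\}$ at $r(v)$ is at most $2^\alpha J(X,v)P/\ell_v^\alpha$. Hence $X$ is independent if $J(X,v)\le\theta$ for all $v\in X$.
\item The senders of a class with rounded length $\ell$ meet at most $C_0k$ squares of the grid of side $\ell$, where $C_0=(\gamma+1)^2$.
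\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:overview}.

\subsection{High-level Description of the Distributed Algorithm}

Let
\[
T_0=\min\{\log M,\ \log g\,\log\log g\cdot\log\log M\}.
\]
The algorithm has a confidence parameter $t\ge1$. Its basic version uses $t=1$.

\begin{algo}[Distributed Maximum Link Scheduling]\label{alg:main}
\leavevmode
\begin{enumerate}
\item \emph{Sparsify} (Section~\ref{sec:sparse}). Reduce the senders to a set $V$ of size at most $Kk$, where $K=(gt)^{O(1)}$. If $T_0=\log M$, skip this step and take $K=M$.
\item \emph{Compute access probabilities} $q$ on $V$ (Section~\ref{sec:learn}).
\item \emph{Round} $q$ to an independent set (Section~\ref{sec:impl}). The basic version outputs this set.
\item \emph{Select} (Section~\ref{sec:impl}). The amplified version rounds $q$ independently $O(t)$ times and combines the results.
\end{enumerate}
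\end{algo}

\begin{theorem}[Performance]\label{thm:main}
There is a constant $c>0$ such that the following holds for half duplex radios with one power level. Algorithm~\ref{alg:main} always outputs an independent set $S$, and both ends of every link learn whether it is in $S$.
\begin{enumerate}
\item The basic version takes $O(T_0)$ slots, and $|S|\ge ck$ with probability at least $1-e^{-ck}$. In particular $\E|S|=\Omega(k)$.
\item The amplified version takes $O(T_0+g+t\log g)$ slots, and $|S|\ge ck$ with probability at least $1-e^{-tk}$.
\end{enumerate}
\end{theorem}

\section{Distributed Algorithm: Sparsification}\label{sec:sparse}

Put $\eta=(1-2/\alpha)/9$ and $B=\lceil\log g\rceil$. Write classes as $B$-bit strings, most significant bit first. A \emph{stage} receives a set $V$ of active senders and a number $\Delta$, which is meant to satisfy $|V|\le\Delta k$. It uses the parameters
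\[
D=\Delta^\eta,\qquad \tau=\Delta D^{\alpha+1},\qquad \Lambda=D^{1/B}.
\]
At the start of a stage every active sender is a \emph{participant}. A \emph{deleted} sender becomes inactive for good. A \emph{parked} sender stays active, but does not participate in the rest of the stage.

\begin{algo}[One stage]\label{alg:stage}
Every $v\in V$ sets $\sigma_v\gets\tau$.
\begin{enumerate}
\item For $b=1,\dots,B$, let $U^0$ and $U^1$ be the participants whose $b$th bit is $0$ and $1$, and do the following.
\begin{enumerate}
\item $U^0$ transmits. Each $u\in U^1$ with $J(U^0,u)\ge2\sigma_u$ is deleted. The remaining members of $U^1$ form $U^*$ and set $\sigma_u\gets3\sigma_u$.
\item $U^*$ transmits for $\lceil\log(3B+2)\rceil$ slots. By binary search, each $v\in U^0$ finds the least $h_v\in\{\tau\Lambda^j:0\le j\le3B\}$ with $h_v>J(U^*,v)$, and sets $\sigma_v\gets\sigma_v+h_v$. If there is no such value, $v$ is parked.
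\end{enumerate}
\item Each participant transmits with probability $1/D$. Let $X$ be the set of transmitters. Each other participant $v$ is deleted if $J(X,v)\ge2\sigma_v$.
\end{enumerate}
\end{algo}

The first stage has all the senders and $\Delta=M$. After each stage, $\Delta$ is replaced by $\Delta^{1-\eta/2}$. Stages are run as long as $D\ge D_{min}=C_1g^3t$, where $C_1$ is a sufficiently large constant. We let $K$ be the final value of $\Delta$, and put $\kappa=2^\alpha\kappa_0$.

\begin{theorem}[Sparsification]\label{thm:sparse}
The stages take $O(\log g\,\log\log g\cdot\log\log M)$ slots, and $K\le D_{min}^{1/\eta}$. With probability at least $1-e^{-3tk}$, the final active set $V$ has size at most $Kk$ and supports $\kappa$-spread weights $w$ with $|w|\ge k/4$.
\end{theorem}

The theorem rests on two lemmas about a single stage. All three statements are proved in Appendix~\ref{app:sparse}.

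\begin{lemma}[Safety]\label{lem:safe}
Suppose $u$ is deleted in some slot. Let $X'$ be the set of transmitters $u'$ of that slot with $\ell_{u'}\le\ell_u$. Then $J(X',u)\ge\tau$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:progress}
If $|V|\le\Delta k$ and $D\ge D_{min}$, then with probability at least $1-e^{-Dk}$ at most $\Delta^{1-\eta/2}k$ senders remain active after the stage.
\end{lemma}

\section{Distributed Algorithm: Access Probabilities}\label{sec:learn}

Round $K$ up to a power of two. Let $R=\lceil C_2(\log K+t)\rceil$, where $C_2$ is a sufficiently large constant.

\begin{algo}[Access probabilities]\label{alg:learn}
Every $v\in V$ starts with $p^1_v=1/K$. In slot $s=1,\dots,R$ it transmits with probability $p^s_v$. Let $X_s$ be the set of transmitters. If $v$ listens and $J(X_s,v)<1$, then $p^{s+1}_v=2p^s_v$. Otherwise $p^{s+1}_v=p^s_v/2$. At the end, $v$ sets $q_v=\frac1R\sum_{s=1}^Rp_v^s$.
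\end{algo}

Each $p_v^s$ is a power of two, and a sender with $p^s_v=1$ transmits and then halves. Hence $p_v^s\le1$ throughout. Note also that $v$ doubles exactly when $A(X_s,v)<1$.

\begin{theorem}[Fractional Schedule]\label{thm:learn}
Let $|V|\le Kk$, and let $V$ support $\kappa$-spread weights $w$ with $|w|\ge k/4$. With probability at least $1-e^{-3tk}$, we have $|q|\ge k/(40\kappa)$ and there are $2^{\alpha+4}$-spread weights $\tilde q\le q$ with $|\tilde q|\ge|q|/16$.
\end{theorem}

The weights $w$ and $\tilde q$ occur only in the analysis. Call $v$ \emph{light} for $p$ if $A(p,v)\le8$, and \emph{heavy} otherwise. Let $\operatorname{lt}(p)$ be the total $p$-weight of the light senders. The next lemma says that little heavy weight doubles, with an exponential tail. It and the theorem are proved in Appendix~\ref{app:learn}.

\begin{lemma}[One Slot]\label{lem:slot}
Let $X$ contain each $v$ independently with probability $p_v$, and let $Z=\sum_{v:A(X,v)<1}p_v$. For a constant $\zeta\in(0,1]$,
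\[
\E\exp\big(\zeta(Z-\operatorname{lt}(p)-|p|/6)\big)\le1 .
\]
\end{lemma}

\section{Distributed Implementation with Half Duplex Radios and Non-adaptive Power}\label{sec:impl}

This section describes the remaining steps. Its lemmas are proved in Appendix~\ref{app:impl}.

\noindent\textbf{Filtering.}
For a set $X$ of senders and $0<\psi\le\theta$, the procedure $\Filter(X,\psi)$ takes three slots.
\begin{enumerate}
\item Every $v\in X$ sends a request to $r(v)$.
\item $X$ transmits again. A receiver that got the request of $v$ tests whether the interference is below $2^{-\alpha}\psi P/\ell_v^\alpha$. This is a threshold test, because it knows the noise and the signal of $v$.
\item The receivers that pass send acknowledgements. The output consists of the senders that receive one.
\end{enumerate}
With full duplex radios, each $v\in X$ can instead test $J(X,v)<\psi$ in a single slot.

\begin{lemma}[Filtering]\label{lem:filter}
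The output $Y$ of $\Filter(X,\psi)$ satisfies
\[
\{v\in X:J(X,v)<4^{-\alpha}\psi\}\subseteq Y\subseteq\{v\in X:J(X,v)<\psi\}.
\]
In particular, $Y$ is independent.
\end{lemma}

\noindent\textbf{Rounding.}
Let $\theta'=4^{-\alpha}\psi_0$ and $\varepsilon=2^{-12}\theta'/2^{\alpha+4}$. Each $v\in V$ joins a set $X$ with probability $\varepsilon q_v$. The result is $Y=\Filter(X,\psi_0)$.

\begin{lemma}[Rounding]\label{lem:round}
Let $q$ satisfy the conclusion of Theorem~\ref{thm:learn}. For a constant $c_1>0$, we have $|Y|\ge c_1k$ with probability at least $1-e^{-c_1k}$.
\end{lemma}

\noindent\textbf{Selection.}
Let $Y_1,\dots,Y_n$ be results of rounding. No node knows which of them is large, so we combine them. Give each class a binary codeword of length $O(\log g)$, such that any two codewords differ in at least a quarter of the positions. Such a code exists by the Gilbert--Varshamov bound. Put $h=\gamma^{-\alpha}$.

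\begin{algo}[Selection]\label{alg:select}
Initially $W=W'=\emptyset$, and all senders of $\bigcup_jY_j$ are \emph{undecided}.
\begin{enumerate}
\item For $j=1,\dots,n$, let $X_j$ be the undecided members of $Y_j$. They join $W$ and become decided. Each sender $v$ that is still undecided then makes the following tests.
\begin{enumerate}
\item $X_j$ transmits, and $v$ tests whether $J(X_j,v)\ge h$.
\item For each position $b$ and each bit $e$, the members of $X_j$ whose codeword has $e$ at position $b$ transmit. If the codeword of $v$ has $1-e$ there, $v$ tests whether the sensed value of $J$ is below $h/8$.
\end{enumerate}
If all its tests succeed, $v$ is \emph{blocked} and becomes decided.
\item For $i=0,\dots,g-1$, the current set $W'$ transmits. Each $v\in W$ of class $i$ with $J(W',v)<\psi_1$ joins $W'$.
\item Output $S=\Filter(W',\theta)$.
\end{enumerate}
\end{algo}

\begin{lemma}[Selection]\label{lem:select}
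Suppose $J(Y_j,v)<\psi_0$ for all $j$ and all $v\in Y_j$. Algorithm~\ref{alg:select} takes $O(n\log g+g)$ slots, and outputs an independent set of size $\Omega(\max_j|Y_j|)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output comes from a call of $\Filter$, so it is always independent. In one more slot its senders send a packet, which informs exactly their receivers.

If sparsification is skipped, the hypotheses of Theorem~\ref{thm:learn} hold with $K=M$ and $w=F_0$. Otherwise, by Theorem~\ref{thm:sparse}, they hold with probability at least $1-e^{-3tk}$, and $\log K=O(\log g+\log t)$. In both cases the first two steps take $O(T_0+t)$ slots. They produce a vector $q$ as in Theorem~\ref{thm:learn} with probability at least $1-2e^{-3tk}$.

For the basic version, Lemma~\ref{lem:round} gives success probability at least $(1-2e^{-3k})(1-e^{-c_1k})$. Since $k\ge1$, this is at least $1-e^{-ck}$ for a small enough constant $c$.

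For the amplified version, take $n=\lceil3t/c_1\rceil$. Given such a $q$, some $Y_j$ has size at least $c_1k$ with probability at least $1-e^{-3tk}$. Lemma~\ref{lem:select} applies by Lemma~\ref{lem:filter}. The total failure probability is at most $3e^{-3tk}\le e^{-tk}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section nodes may have full duplex radios, adaptive power and packets of any size. The two ends of a link may even share their random bits. The model is otherwise that of Section~\ref{sec:model}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $M$ be sufficiently large, and consider an algorithm that runs for $T$ slots. For each of the following statements there is an instance with $m\le M\le m^2$, equal link lengths and $k=1$ on which it holds.
\begin{enumerate}
\item If $T\le\frac12\log\log M$, the output is a nonempty independent set with probability $O(\log\log M/\log M)$.
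\item The output is empty or not independent with probability at least $27^{-T}/16$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $t=\max\{1,\ln(1/\delta)\}$ in Theorem~\ref{thm:main} gives the matching upper bound. So for bounded $g$ and $0<\delta\le1/2$, a constant approximation with failure probability $\delta$ takes $\Theta(\log\log M+\log(1/\delta))$ slots in the worst case. This holds for all four combinations of duplex mode and power control.

\section{Conclusion}

We have shown that, with carrier sensing and bounded link diversity, a constant approximation to \textsc{MaxLSP}$^{\mathrm U}$ takes $\Theta(\log\log m+\log(1/\delta))$ slots in our model. For arbitrary diversity, $O(\log m)$ slots give a constant ratio in expectation. We have not shown that our dependence on $g$ is optimal. In particular, we do not know whether the additive term $g$ is needed for a w.h.p.\ guarantee when the optimum is sublogarithmic. It is also open whether overhearing the packets of other links allows $o(\log\log m)$ slots with one power level.

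\appendices

\section{Appendix to Section~\ref{sec:overview}}\label{app:overview}

\subsection{Proof of Lemma~\ref{lem:spread}}

(1) We may assume $|p|>0$. Let $o(u)=\sum_vp_v\,a(u,v)$. Then $\sum_up_u\,o(u)=\sum_vp_vA(p,v)\le\lambda|p|$. By Markov's inequality, the set $G=\{u:p_u>0,\ o(u)\le\nu\lambda\}$ has weight at least $(1-1/\nu)|p|$. Given a point $y$, let $u$ be a member of $G$ nearest to $y$. Every $v\in G$ has $d(u,v)\le2d(y,v)$, so $a(y,v)\le2^\alpha a(u,v)$. Hence $\sum_{v\in G}p_v\,a(y,v)\le2^\alpha\nu\lambda$. No property of the numbers $\ell_v$ was used.

(2) We have $\max\{\ell_v,d(y,v)\}\le(1+\rho)\max\{\ell_v,d(y,u)\}$. Therefore
\[
a(y,u)\le\Big(\frac{\ell_v}{\max\{\ell_v,d(y,u)\}}\Big)^\alpha\le(1+\rho)^\alpha a(y,v).
\]

(3) Let $O$ be the set of senders of $OPT(L)$. They are distinct because $\beta>1$. Let $l\in OPT(L)$ have sender $v$. Then $\ell_v\le2d(l)$, since $v$ kept a shortest link. Independence gives $\sum_{u\in O\setminus\{v\}}(d(l)/d(u,r(l)))^\alpha\le1/\beta$. In particular $d(l)\le\beta^{-1/\alpha}d(u,r(l))$, and so $d(u,v)\ge(1-\beta^{-1/\alpha})d(u,r(l))$, for each $u\in O\setminus\{v\}$. It follows that $A(O,v)\le1+(2/(\beta^{1/\alpha}-1))^\alpha$. Apply (1) with $\nu=2$. \qed

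\subsection{Proof of Lemma~\ref{lem:sender}}

(1) The noise is at most $1/(\beta(1+\phi))$ times the signal. The interference is at most $2^\alpha\theta=\phi/(\beta(1+\phi))$ times the signal. These fractions add up to $1/\beta$.

(2) Since $\theta<2^{-\alpha}$, every $u\in X\setminus\{v\}$ has $d(u,v)>2\ell_v$. Hence $d(u,r(v))\ge d(u,v)/2$, which gives the bound. Independence follows from (1).

(3) Color the squares by their coordinates modulo $\gamma+1$. Pick one sender of the class from each occupied square of one color. These senders are at least $\gamma\ell$ apart, so they form an independent set by \eqref{eq:sep} and (2). Each of the $C_0$ colors thus has at most $k$ occupied squares. \qed

\section{Appendix to Section~\ref{sec:sparse}}\label{app:sparse}

\subsection{Proof of Lemma~\ref{lem:safe}}

Always $\sigma_v\ge\tau$. We claim that after iteration $b$, every participant $v$ satisfies
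\begin{equation}\label{eq:inv}
J\big(\{\text{participants whose first $b$ bits differ from those of }v\},\,v\big)<\sigma_v .
\end{equation}
For $b=0$ the set is empty. Consider iteration $b\ge1$, and call the first $b-1$ bits the \emph{prefix}. Participants with another prefix contribute less than the old $\sigma_v$, by induction. Those with the same prefix and the other $b$th bit contribute less than twice the old $\sigma_v$ if $v\in U^*$, and less than $h_v$ if $v\in U^0$. The updates of $\sigma_v$ therefore preserve \eqref{eq:inv}.

Suppose $u$ is deleted in iteration $b$. It senses at least $2\sigma_u$, and less than $\sigma_u$ of this comes from other prefixes. The rest comes from transmitters with the prefix of $u$ and $b$th bit $0$. These have a smaller class than $u$. If $u$ is deleted in the last slot, then \eqref{eq:inv} with $b=B$ shows in the same way that more than $\sigma_u$ comes from its own class. \qed

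\subsection{Proof of Lemma~\ref{lem:progress}}

Since $5^B\le5g^3$, a large $C_1$ ensures $D\ge\max\{5^B,36C_0g,25\}$.

\emph{The bounds $\sigma_v$ are small on average.} Let $\Sigma_b$ be the sum of $\sigma_v$ over the participants after iteration $b$, so that $\Sigma_0=\tau|V|$. Fix an iteration $b$, and let $\sigma$ denote the values before it. For $v\in U^0$ put $y_v=J(U^*,v)$.

By \eqref{eq:inv}, other prefixes contribute less than $\sigma_v$ to $y_v$. If $u\in U^*$ has the prefix of $v$, then $\ell_v\le\ell_u$. The term of $u$ in $y_v$ is then at most the term of $v$ in $J(U^0,u)$. Since the members of $U^*$ were not deleted,
\begin{equation}\label{eq:recip}
\sum_{v\in U^0}y_v\le\sum_{v\in U^0}\sigma_v+\sum_{u\in U^*}J(U^0,u)\le\sum_{v\in U^0}\sigma_v+2\sum_{u\in U^*}\sigma_u\le2\Sigma_{b-1}.
\end{equation}
By minimality, $h_v\le\max\{\tau,\Lambda y_v\}\le\sigma_v+\Lambda y_v$. Hence $\Sigma_b\le3\Sigma_{b-1}+2\Lambda\Sigma_{b-1}\le5\Lambda\Sigma_{b-1}$. As $\Lambda^B=D$, we obtain $\Sigma_b\le5^bD\tau|V|$ for all $b\le B$.

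A parked sender has $y_v\ge\tau D^3$. By \eqref{eq:recip}, the number of parked senders is at most
\[
\sum_{b=1}^B\frac{2\cdot5^{b-1}|V|}{D^2}\le\frac{\Delta k}{D}.
\]
Likewise, at most $\Sigma_B/(\tau D^3)\le\Delta k/D$ participants reach the last slot with $\sigma_v>\tau D^3$. Call the other participants of the last slot \emph{regular}.

\emph{The regular participants form few groups.} Let $z=\lceil\sqrt2\,(2\tau D^3)^{1/\alpha}\rceil$. For each class, with rounded length $\ell$, cut every square of the grid of side $\ell$ into $z^2$ equal subsquares. A \emph{group} is the set of regular participants of one class in one subsquare of that class. A subsquare has diameter at most $\ell(2\tau D^3)^{-1/\alpha}$. So if one member of a group transmits in the last slot, all its listening members are deleted.

Using $\tau D^3=\Delta D^{\alpha+4}$, $\alpha>2$ and $\Delta^{2/\alpha}=\Delta/D^9$, we get
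\[
z^2\le18(\tau D^3)^{2/\alpha}\le18\Delta^{2/\alpha}D^6=18\Delta/D^3 .
\]
By Lemma~\ref{lem:sender}(3), the number $n_0$ of nonempty groups is at most $C_0gkz^2\le\Delta k/(2D^2)$.

\emph{The last slot.} Everything before this slot is deterministic, given $V$. Let $H$ be the total size of the groups without a transmitter. A group of size $s$ contributes a factor of at most $1+(1-1/D)^se^{s/D}\le2$ to $\E e^{H/D}$. Therefore
\[
\Pr[H\ge\Delta k/D]\le2^{n_0}e^{-\Delta k/D^2}\le e^{-\Delta k/(2D^2)} .
\]
By the Chernoff bound, $\Pr[|X|\ge2\Delta k/D]\le e^{-\Delta k/(3D)}$. As $\Delta\ge D^9$, these two probabilities add up to at most $e^{-Dk}$.

A sender that remains active is parked, or is a participant that is not regular, or transmits, or lies in a group without a transmitter. Outside the two events above, there are at most $5\Delta k/D\le\Delta k/\sqrt D=\Delta^{1-\eta/2}k$ such senders. \qed

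\subsection{Proof of Theorem~\ref{thm:sparse}}

Each stage takes $O(B\log B)$ slots and multiplies $\log\Delta$ by $1-\eta/2$. This gives the running time. The bound on $K$ is the stopping rule.

Let $D_1,D_2,\dots$ be the values of $D$ in the stages that are run. For large $C_1$ we have $D_{j+1}=D_j^{1-\eta/2}\le D_j/2$. Hence
\[
\sum_j\frac1{D_j}\le\frac2{D_{min}},\qquad\sum_je^{-D_jk}\le2e^{-D_{min}k}\le e^{-3tk}.
\]
Initially $|V|\le M\le Mk$. By Lemma~\ref{lem:progress}, with probability at least $1-e^{-3tk}$ the bound $|V|\le\Delta k$ holds at the start of every stage and at the end. Assume that it does.

Place a token on each $v\in F_0$, and call $v$ its \emph{origin}. Suppose the holder $u$ of a token is deleted, and let $X'$ be as in Lemma~\ref{lem:safe}. If some member of $X'$ is within distance $\ell_u/D$ of $u$, move the token to it. That member transmits in this slot and so is not deleted in it. Otherwise the token is \emph{lost}.

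A move never increases the rounded length of the holder, and a token moves at most $B+1$ times per stage. The token with origin $v$ therefore travels at most $2(B+1)\ell_v/D_{min}\le\ell_v$ in total. By Lemma~\ref{lem:spread}(2), each of its holders $u$ satisfies
\begin{equation}\label{eq:token}
a(y,u)\le2^\alpha a(y,v)\qquad\text{for all }y .
\end{equation}

Suppose this token is lost at $u$, in a stage that started with the active set $V$. Every $u'\in X'$ has $d(u',u)>\ell_u/D$, and hence $a(u',u)\ge D^{-\alpha}(\ell_u/d(u',u))^\alpha$. Lemma~\ref{lem:safe} gives $A(V,u)\ge D^{-\alpha}\tau=\Delta D$. By \eqref{eq:token}, $A(V,v)\ge2^{-\alpha}\Delta D$. On the other hand, \eqref{eq:spread} gives $\sum_{v\in F_0}A(V,v)\le\kappa_0\Delta k$. So at most $\kappa k/D$ tokens are lost in this stage. In total at most $2\kappa k/D_{min}\le k/4$ tokens are lost.

Let $w_u$ be the number of tokens on $u$ at the end. Then $|w|\ge k/4$, and $w$ is $\kappa$-spread by \eqref{eq:token}. \qed

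\section{Appendix to Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Lemma~\ref{lem:slot}}

The load $A(p,v)$ is continuous in $\ell_v$, and tends to $p_v\le1$ as $\ell_v\to0$. For each heavy $v$, decrease $\ell_v$ until this load is exactly $8$. Denote the resulting functions by $a'\le a$ and $A'\le A$. All loads $A'(p,v)$ are at most $8$. Lemma~\ref{lem:spread}(1) with $\nu=24$ gives a restriction $\tilde p$ with $|p|-|\tilde p|\le|p|/24$ that is $\kappa_1$-spread with respect to $a'$, where $\kappa_1=192\cdot2^\alpha$. Define
\[
\Phi(X)=\sum_{v\text{ heavy}}\tilde p_v\,e^{1-A'(X,v)} .
\]
If $A(X,v)<1$, then $e^{1-A'(X,v)}\ge1$. Hence $Z\le\operatorname{lt}(p)+|p|/24+\Phi(X)$.

For heavy $v$, the inequality $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$ gives
\[
\E e^{-A'(X,v)}=\prod_u\big(1-p_u(1-e^{-a'(u,v)})\big)\le e^{-8(1-1/e)}<e^{-5}.
\]
So $\E\Phi\le e^{-4}|p|\le|p|/24$.

Changing the membership of one sender $u$ changes $\Phi$ by at most $e\sum_v\tilde p_v\,a'(u,v)\le e\kappa_1$. Reveal the memberships one at a time. The martingale difference of $\Phi$ at $u$ has absolute value at most $e\kappa_1$ and conditional variance at most $p_u(e\kappa_1)^2$. Take $\zeta=1/(12e^2\kappa_1^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
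\[
\E e^{\zeta(\Phi-\E\Phi)}\le e^{\zeta^2e^2\kappa_1^2|p|}=e^{\zeta|p|/12}.
\]
The lemma follows because $1/24+1/24+1/12=1/6$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Choose $C_2$ so that $R\ge\max\{2\log K,\ 2000\kappa,\ 8000\kappa t/\zeta\}$. Let $Z_s$ be the variable $Z$ of Lemma~\ref{lem:slot} for slot $s$. Put
\[
H=\sum_{s=1}^R|p^s|,\qquad H_{lt}=\sum_{s=1}^R\operatorname{lt}(p^s),\qquad x=\frac{Rk}{2000\kappa}\ge k .
\]

We first record two deterministic facts. Since $p_v^1=1/K$ and $p_v^{R+1}\le1$, each $v$ halves in at least $(R-\log K)/2\ge R/4$ slots. In each of these slots $A(X_s,v)\ge1$. By \eqref{eq:spread},
\begin{equation}\label{eq:regret}
\kappa\sum_s|X_s|\ \ge\ \sum_s\sum_vw_vA(X_s,v)\ \ge\ \frac{R|w|}{4}\ \ge\ \frac{Rk}{16}.
\end{equation}
Next, $|p^{s+1}|=|p^s|/2+3Z_s/2$ and $|p^1|\le k$. Summing over $s$ gives
\begin{equation}\label{eq:mass}
H\le2k+3\sum_sZ_s .
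\end{equation}

Conditional on the earlier slots, $\E\exp(|X_s|-2|p^s|)\le1$, because $e-1<2$. Lemma~\ref{lem:slot} also applies conditionally. Multiply these bounds over the slots and use Markov's inequality. With probability at least $1-e^{-x}-e^{-\zeta x}\ge1-2e^{-4tk}\ge1-e^{-3tk}$, we have both
\[
\sum_s|X_s|\le2H+x\qquad\text{and}\qquad\sum_sZ_s\le H_{lt}+H/6+x .
\]
The first inequality and \eqref{eq:regret} give $2H+x\ge125x$, so $H\ge50x$. Thus $|q|=H/R\ge k/(40\kappa)$. The second inequality and \eqref{eq:mass} give $3H_{lt}\ge H/2-5x\ge2H/5$, so $H_{lt}\ge H/8$.

Finally, apply Lemma~\ref{lem:spread}(1) with $\lambda=8$ and $\nu=2$ to the restriction of $p^s$ to its light senders. This gives $2^{\alpha+4}$-spread weights $\tilde p^s\le p^s$ with $|\tilde p^s|\ge\operatorname{lt}(p^s)/2$. Their average $\tilde q$ is $2^{\alpha+4}$-spread, and satisfies $\tilde q\le q$ and $|\tilde q|\ge|q|/16$. \qed

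\section{Appendix to Section~\ref{sec:impl}}\label{app:impl}

\subsection{Proof of Lemma~\ref{lem:filter}}

Suppose the receiver of $v$ passes its test. Then every $u\in X\setminus\{v\}$ has $d(u,r(v))>2\ell_v$, and so
\begin{equation}\label{eq:ack}
d(u,r(v))/2\le d(u,v)\le2d(u,r(v)).
\end{equation}
The left inequality and the test give $J(X,v)<\psi$. This proves the second inclusion. Independence follows from Lemma~\ref{lem:sender}(2).

Now let $v\in X$ have $J(X,v)<4^{-\alpha}\psi$. No other member of $X$ is within $2\ell_v$ of $v$, so $r(v)$ is listening. By Lemma~\ref{lem:sender}, it receives the request and passes the test. Since $\beta>1$, a node receives at most one request, so it sends at most one acknowledgement. The node $v$ transmitted in the first slot, so it has nothing to acknowledge and listens in the third.

If $r(u)$ acknowledges another link $u$, then \eqref{eq:ack} with $u$ and $v$ exchanged gives $d(r(u),v)\ge d(u,v)/2$. The interference at $v$ is therefore at most $2^\alpha J(X,v)P/\ell_v^\alpha$. By Lemma~\ref{lem:sender}(1), the acknowledgement arrives. \qed

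\subsection{Proof of Lemma~\ref{lem:round}}

Let $Q=\varepsilon|q|=\Omega(k)$. Draw independent uniform numbers $\xi_v\in[0,1]$, and write $X=\{v:\xi_v\le\varepsilon q_v\}$ and $\tilde X=\{v:\xi_v\le\varepsilon\tilde q_v\}\subseteq X$. Call $v\in\tilde X$ \emph{crowded} if $A(X\setminus\{v\},v)\ge\theta'$. By Lemma~\ref{lem:filter}, the other members of $\tilde X$ are in $Y$.

By Markov's inequality and \eqref{eq:spread}, the expected number of crowded senders is at most
\[
\sum_v\varepsilon\tilde q_v\,\frac{\varepsilon A(q,v)}{\theta'}\le\frac{2^{\alpha+4}\varepsilon}{\theta'}\,Q=2^{-12}Q .
\]
Since $\E|\tilde X|\ge Q/16$, we get $\E|Y|\ge Q/32$. Also $|Y|\le k$ always. Hence
\begin{equation}\label{eq:const}
\Pr[|Y|\ge Q/64]\ge Q/(64k)=\Omega(1).
\end{equation}

For a tail bound, order the senders arbitrarily, and let $X_{<v}$ be the members of $X$ that precede $v$. Let $\Gamma$ count the $v\in\tilde X$ with $A(X_{<v},v)\ge\theta'/2$. Given the earlier draws, $v$ is counted with probability $\pi_v=\varepsilon\tilde q_v\mathbf 1[A(X_{<v},v)\ge\theta'/2]$. Therefore $\E\exp(\Gamma-2\sum_v\pi_v)\le1$. Moreover, \eqref{eq:spread} gives
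\[
\sum_v\pi_v\le\frac{2\varepsilon}{\theta'}\sum_v\tilde q_vA(X,v)\le\frac{|X|}{2048}.
\]
So $\Gamma\le|X|/1024+Q/512$, except with probability $e^{-Q/512}$. The same holds for the reverse order. Every crowded sender is counted in at least one of the two orders.

By the Chernoff bounds, $|X|\le2Q$ and $|\tilde X|\ge Q/32$, except with probabilities $e^{-Q/3}$ and $e^{-Q/128}$. With probability at least $1-4e^{-Q/512}$, there are thus at most $Q/128$ crowded senders, and $|Y|\ge Q/64$.

The event $|Y|<Q/64$ has probability at most $4e^{-\Omega(k)}$, and by \eqref{eq:const} at most a constant smaller than $1$. Since $k\ge1$, its probability is at most $e^{-c_1k}$ for a small enough constant $c_1$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

The running time is immediate, and $S$ is independent by Lemma~\ref{lem:filter}.

\emph{Each class of $W$ is separated.} Let $u\in X_j$ have rounded length $\ell$. Since $J(X_j,u)<\psi_0$, all other members of $X_j$ are more than $2\gamma\ell$ from $u$. Let $v$ be an undecided sender of the same class with $d(u,v)\le\gamma\ell$. Then $J(X_j,v)\ge h$. Every $u'\in X_j\setminus\{u\}$ has $d(u',v)\ge d(u',u)/2$, so $J(X_j\setminus\{u\},v)<2^\alpha\psi_0=h/8$. The sender $u$ has the codeword of $v$, so it is silent during the remaining tests of $v$. Thus $v$ is blocked. It follows that the members of $W$ of this class are at least $\gamma\ell$ apart.

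\emph{$W$ has a sender near every blocked sender.} Suppose $v$ is blocked in iteration $j$. A member of $X_j$ of another class transmits in at least a quarter of the tests that $v$ makes in step 1(b). Averaging over these tests shows that the other classes contribute less than $4\cdot h/8=h/2$ to $J(X_j,v)$. So the class of $v$ contributes more than $h/2$. Fix a constant $\rho\ge\gamma$ with $C_\alpha\gamma^{-2}\rho^{2-\alpha}\le h/2$. By Proposition~\ref{prop:ring}, some member of $X_j$ of that class is within $\rho\ell_v$ of $v$. Consequently, every $v\in\bigcup_jY_j$ has some $u(v)\in W$ of its own class within distance $\rho\ell_v$.

\emph{$W'$ is large.} Every $u\in W$ either joins $W'$ or senses at least $\psi_1$. In both cases $A(W',u)\ge\psi_1$ at the end. Fix $j$. The loads within $Y_j$ are at most $2$. By Lemma~\ref{lem:spread}(1), $Y_j$ has a $2^{\alpha+2}$-spread subset $F$ with $|F|\ge|Y_j|/2$. By Lemma~\ref{lem:spread}(2) and \eqref{eq:spread},
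\[
\psi_1|F|\le\sum_{v\in F}A(W',u(v))\le(1+\rho)^\alpha\sum_{v\in F}A(W',v)\le(1+\rho)^\alpha2^{\alpha+2}|W'| .
\]

\emph{The filter keeps half of $W'$.} Consider $\sum_{v\in W'}J(W',v)$. For each $v$, smaller classes contribute less than $\psi_1$ by the joining rule, and its own class contributes less than $\psi_1$ by \eqref{eq:sep}. If $u$ has a larger class than $v$, then the term of $u$ in $J(W',v)$ is at most the term of $v$ in $J(W',u)$. All such terms therefore add up to at most $\psi_1|W'|$, and the whole sum is at most $3\psi_1|W'|$. At least half of the $v\in W'$ thus have $J(W',v)<7\psi_1=4^{-\alpha}\theta$. By Lemma~\ref{lem:filter}, they are in $S$. \qed

\section{Appendix to Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Instances}

Fix an admissible link length $d_0=d_{min}=d_{max}$. Take a disk of diameter $\epsilon$ and its translate by a vector of length $d_0$, and call them the two \emph{sites}. Choose $2n$ points in the first site and join each to its translate. Direct $n$ of these links each way. In any pair of links, each sender is within $d_0+\epsilon$ of the other receiver. As $\beta>1$, no two links are independent when $\epsilon$ is small. An algorithm therefore succeeds only if it selects exactly one link.

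The \emph{seed} of a link consists of the random bits of its two ends. The seeds are independent and identically distributed. For a word $\omega\in\{0,1\}^s$, we \emph{simulate} a link by running both of its ends for $s$ slots with the following feedback. At a letter $0$ they receive power exactly $N$ and no packet. At a letter $1$ every threshold is reached and no packet arrives. The action of the link in slot $s+1$, or its output if $s=T$, is then a function of $\omega$ and its seed. It does not depend on $n$ or $\epsilon$.

A slot is \emph{silent} if nobody transmits, and \emph{jammed} if each site has at least two transmitters. A silent slot gives the feedback of letter $0$. In a jammed slot, every node has another transmitter within distance $\epsilon$, while its partner is at distance $d_0$.

For fixed $n$, $T$ and seeds, the simulations on all words use finitely many thresholds and positive powers. For all small enough $\epsilon$, a jammed slot in which the links act as simulated therefore gives the feedback of letter $1$. The probability that the seeds require a smaller $\epsilon$ than the chosen one tends to $0$ as $\epsilon\to0$. We call this the \emph{exceptional event}, and choose $\epsilon$ last.

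Outside the exceptional event, induction on the slots gives the following fact. Suppose that, when all links are simulated on a word $\omega\in\{0,1\}^T$, their actions make each slot with letter $0$ silent and each slot with letter $1$ jammed. Then the real execution coincides with this simulation.

\subsection{Proof of Theorem~\ref{thm:lower}}

(1) For a word $\omega$ of length less than $T$, let $\pi_\omega$ be the probability that at least one end of a link simulated on $\omega$ transmits in the next slot. For a word of length $T$, let $\pi_\omega$ be the probability that the link is selected.

Put $Q=\log M$. There are fewer than $2^{T+1}\le2\sqrt Q$ words. For each of them, at most $2\log Q+1$ powers of two $n$ satisfy $1/Q<n\pi_\omega<Q$. The interval $[\sqrt M,M/2]$ contains at least $Q/2-2$ powers of two. For large $M$, it therefore contains an $n$ such that every word has $n\pi_\omega\le1/Q$ or $n\pi_\omega\ge Q$. Use this $n$.

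Build a word of length $T$ letter by letter. After a prefix $\omega$, append $1$ if $n\pi_\omega\ge Q$, and $0$ otherwise. Simulate all links on this word, and consider the slot after a prefix $\omega$.

If its letter is $0$, it fails to be silent with probability at most $2n\pi_\omega\le2/Q$. If its letter is $1$, then one of the two roles, sender or receiver, transmits with probability at least $\pi_\omega/2$. Each site has $n$ nodes in this role, which belong to distinct links. The number of them that transmit is binomial with mean at least $Q/2$. By Chebyshev's inequality, it is below $2$ with probability at most $8/Q$. So the slot fails to be jammed with probability at most $16/Q$.

The same two estimates show that the simulation selects exactly one link with probability at most $16/Q$. Choose $\epsilon$ so that the exceptional event has probability at most $1/Q$. By a union bound, the algorithm succeeds with probability at most $(16(T+1)+1)/Q$.

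(2) Take any even $n\in[\sqrt M,M/2]$. Split the links into four groups of equal size, two in each direction. We define the \emph{signature} of a group from its seeds alone, one slot at a time.

Simulate the group on the word built so far. If one of its senders transmits in the next slot, record $\mathsf s$. If only receivers transmit, record $\mathsf r$. In both cases append $1$ to the word. If nobody transmits, record $\mathsf o$ and append $0$. After $T$ slots, also record whether some link of the group is selected.

The four signatures are independent and identically distributed, and take at most $2\cdot3^T$ values. By convexity, they are all equal with probability at least $(2\cdot3^T)^{-3}$. In that event the groups build the same word. A slot marked $\mathsf o$ is silent. A slot marked $\mathsf s$ or $\mathsf r$ is jammed, because two groups have their nodes of that role at each site.

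Outside the exceptional event, the real execution then follows the simulation, and selects either no link or at least four. Choose $\epsilon$ so that the exceptional event has probability at most $\frac12(2\cdot3^T)^{-3}$. The algorithm then fails with probability at least $27^{-T}/16$. \qed

\end{document}
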